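# Short Improvement Paths to Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weakly acyclic game the players can reach a pure Nash equilibrium by unilateral improvements, though possibly only after exponentially many. We show that approximate correlated equilibria can be reached in this way in every finite game, and quickly. Suppose there are $n$ players, each with at most $k$ strategies and payoffs in $[0,1]$. Then every joint strategy starts a sequence of $O(nk^2\varepsilon^{-1}\log(nk/\varepsilon))$ strict unilateral improvements that supports an $\varepsilon$-correlated equilibrium. A randomized scheduler and an uncoupled response rule find such a sequence. If the players instead follow this rule at the rings of independent unit-rate Poisson clocks, the expected total swap regret of their actual play up to time $T$ is $O(nk^2\log T)$. For $k=2$ the first bound is optimal up to logarithmic factors when $\varepsilon\ge 2^{-n}$, and the second is optimal up to a constant factor when $n^4\le T\le 2^n$. We also obtain a new class of weakly acyclic games and a bound on finding their Nash equilibria.

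## 1 Introduction

### 1.1 Background

In an improvement path the players move one at a time, and each move strictly raises the payoff of the mover. A game has the finite improvement property (FIP) if all such paths are finite [17]. It is weakly acyclic if from each joint strategy one of them leads to a pure Nash equilibrium [21]. Apt and Simon [3] classified the games between these extremes by the kind of *scheduler* needed to make the players converge. For related structural results see [9, 15].

This theory has two limitations. Many games have no pure Nash equilibrium. Further, even with a scheduler, the general bound on the number of moves is $k^n$ for $n$ players with $k$ strategies each [3].

Correlated equilibria [4] always exist, and no-regret learning approaches them in polynomially many rounds [7, 11]. However, a learner may switch to a strategy that is worse against the current play of her opponents. The fast rates now known, such as logarithmic swap regret [1] and constant external regret [14, 19], also concern mixed strategies with exact expected payoffs as feedback.

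Less is known about players who only improve. Best response dynamics can be trapped in sets of joint strategies whose welfare is far below that of any correlated equilibrium [10, 18]. Biggar and Shames [6] list the relation between correlated equilibria and the sink components of the better response graph as a problem for future work. The closest positive result we know of concerns continuous fictitious play. Its switches obey an improvement principle [16] and it has no external regret in the limit [20]. This yields only coarse correlated equilibria, and no bound on the number of switches.

### 1.2 Our work

We ask how fast a scheduler can lead improving players to a correlated equilibrium. Our schedulers act in continuous time, and a joint strategy is weighted by the time for which it is played. All games are finite, with payoffs in $[0,1]$.

We give a rule by which a selected player either stays put or moves to a strictly better pure response. The rule uses only her own payoffs against the strategies actually played. When all players follow it, we obtain two bounds.

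* If each player is selected at unit rate, the sum of the swap regrets at time $T\ge2$ is $O(nk^2\log T)$, with exponentially small tails (Theorem 4).
* A scheduler that favours the players with large regret reaches an $\varepsilon$-correlated equilibrium after $O(nk^2\varepsilon^{-1}\log(nk/\varepsilon))$ selections (Theorem 5).

We then prove lower bounds for two-strategy games with the FIP. They hold even if the players know the game and coordinate. For $2^{-n}\le\varepsilon\le 1/2$, as many as $\Omega(n/(\varepsilon\log^2(1/\varepsilon)))$ improvements may be needed (Theorem 6). For $n^4\le T\le 2^n$, improving players who are selected at unit rate may be forced to incur total swap regret $\Omega(n\log T)$ (Theorem 7). We do not determine the optimal dependence on $k$, and our rule offers no guarantee against opponents who do not follow it.

Finally, we return to pure Nash equilibria. Suppose that every distribution on the non-equilibrium joint strategies has regret at least $\gamma>0$. Then the game is weakly acyclic, and an equilibrium is found in $O(nk^2\gamma^{-1}\log(nk/\gamma))$ expected steps. This leads to a class of games lying strictly between two classes of [3].

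The upper bounds come from an explicit invariant measure on pairs consisting of a joint strategy and a vector of regrets. Several ingredients are borrowed. The players keep the conditional regrets of [11] and turn them into a stochastic matrix by exponential weights, as in [7]. The role of its stationary distribution goes back to [13], and the Markov chain tree theorem was applied to swap regret in [8, 1]. Balancing a deterministic drift against random jumps is the principle behind samplers such as the Zig-Zag process [5]. Here the balance is achieved by improving moves alone, and a volume estimate turns it into a regret bound.

## 2 Preliminaries

Fix a game $G=(S_1,\ldots,S_n,p_1,\ldots,p_n)$ with $|S_i|\le k$ and $p_i:S\to[0,1]$, where $S:=S_1\times\cdots\times S_n$ and $n,k\ge2$. A strategy $b$ is a **better response** of player $i$ in $s$ if $p_i(b,s_{-i})>p_i(s)$. The **better response graph** has an edge from $s$ to each such $(b,s_{-i})$. Its sinks are the (pure) **Nash equilibria**. A finite walk in this graph is an **improvement sequence**, and its **length** is its number of edges.

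For a probability distribution $\mu$ on $S$ put
$$
\mathrm{reg}_i(\mu):=\sum_{a\in S_i}\ \max_{b\in S_i}\ \sum_{s:\,s_i=a}\mu(s)\,\bigl(p_i(b,s_{-i})-p_i(s)\bigr).
$$
Each maximum is nonnegative, since $b=a$ is allowed. We call $\mu$ an **$\varepsilon$-correlated equilibrium** if $\mathrm{reg}_i(\mu)\le\varepsilon$ for all $i$. A sequence **supports** $\mu$ if it contains every joint strategy of positive probability.

In [3] a **scheduler** selects, given the history, a player who has a better response. That player may take any of her better responses. A game **respects** the scheduler if all resulting paths are finite. We write *Sched* for the class of games that respect some scheduler and *WA* for the class of weakly acyclic games.

We shall use the following classical result, see [2].

**Markov chain tree theorem.** *Let $Q$ be a stochastic matrix with positive entries on a finite set. Let $\tau(a)$ be the sum, over the spanning trees with all edges directed towards $a$, of the product of $Q(c,d)$ over the edges $c\to d$ of the tree. Then $\tau Q=\tau$.*

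Note that $\tau(a)$ does not depend on row $a$ of $Q$. Also $\tau(a)\le1$. Indeed, it is the probability of obtaining such a tree when each $c\ne a$ independently picks a successor according to $Q(c,\cdot)$.

## 3 Timed schedulers

A **timed scheduler** selects a player at each point of a Poisson process of some rate $\Lambda$. The selected player either keeps her strategy or switches to a better response. Let $s(t)$ be the joint strategy at time $t$, where $s(0)$ is arbitrary. The successive values of $s(t)$ form an improvement sequence.

Let $\mu_T(s)$ be the fraction of $[0,T]$ during which $s$ is played. The **swap regret** of player $i$ is
$$
\mathrm{Reg}_i(T):=T\cdot\mathrm{reg}_i(\mu_T).
$$

In general some assumption on the choice of better responses is needed.

**Example 1.** Consider the game

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $A$ | $1,\ 0$ | $0,\ 1$ | $0,\ \frac34$ |
| $B$ | $0,\ 1$ | $1,\ 0$ | $0,\ \frac34$ |
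| $C$ | $\frac34,\ 0$ | $\frac34,\ 0$ | $\frac34,\ \frac34$ |

In every joint strategy other than $(C,C)$, the gains of the two players from a unilateral switch to $C$ add up to at least $1/2$. So $\mathrm{reg}_1(\mu)+\mathrm{reg}_2(\mu)\ge1/2$ whenever $\mu(C,C)=0$. Players who always take a best response never leave $\{A,B\}^2$, whatever the scheduler does. $\Box$

**Accounts.** Player $i$ keeps a number $x_i(a,b)$ for each ordered pair of distinct strategies. We also put $x_i(a,a):=0$. Initially the accounts are independent and uniformly distributed on $[0,1]$. While $s$ is played, $x_i(a,b)$ changes at the rate
$$
v(s)_{i,a,b}:=\begin{cases}p_i(b,s_{-i})-p_i(s)&\text{if }a=s_i,\\0&\text{otherwise.}\end{cases}
$$
So the vector $x\in\mathbb R^D$ of all accounts, where $D\le nk(k-1)$, moves with velocity $v(s)\in[-1,1]^D$. Define the following functions of $x$:
$$
Z_i(a):=\sum_{b\in S_i}e^{x_i(a,b)},\qquad Q_i(a,b):=\frac{e^{x_i(a,b)}}{Z_i(a)},\qquad \Phi_i:=\sum_{a\in S_i}\ln Z_i(a).
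$$
The accounts start nonnegative and $\ln Z_i(a)\ge\max_b x_i(a,b)$. Hence
$$
\mathrm{Reg}_i(T)\le\Phi_i(x(T)).\tag{1}
$$

**The response rule.** When player $i$ is selected in $s$, she proceeds as follows.

1. She draws an aspiration level $\theta$ uniformly from $[0,1]$ and puts $U:=\{b\in S_i\mid p_i(b,s_{-i})>\theta\}$.
2. If $s_i\in U$, she keeps $s_i$.
3. Otherwise she simulates the Markov chain $a_0=s_i,a_1,a_2,\ldots$ with transition matrix $Q_i$. She adopts $a_m$, where $m\ge0$ is least such that $a_{m+1}\notin U$.

The simulation stops with probability 1, because $Q_i$ is positive and $s_i\notin U$. If $m=0$ the player stays put. Otherwise $p_i(a_m,s_{-i})>\theta\ge p_i(s)$, so she moves to a better response.

**Two schedulers.** With each of our schedulers we associate a function $V$ of $\Phi_1,\ldots,\Phi_n$, and hence of $x$.

* The **uniform scheduler** has $\Lambda=n$ and selects each player with probability $1/n$. We put $V:=\sum_i\Phi_i$.
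* The **weighted scheduler** has $\Lambda=1$ and selects player $i$ with probability proportional to $e^{\Phi_i}$. We put $V:=\ln\sum_i e^{\Phi_i}$.

In both cases player $i$ is selected at the rate $\lambda_i:=\partial V/\partial\Phi_i$, and $\sum_i\lambda_i=\Lambda$. The uniform scheduler amounts to giving each player her own unit-rate Poisson clock, so it needs no central authority. The weighted one needs a single number from each player.

If player $i$ has two strategies, the rule makes her switch from $a$ to a better response $b$ with probability $Q_i(a,b)$ times her gain. A scheduler that observes the gains can keep the accounts and toss this coin itself. So in two-strategy games we need nothing from the players beyond what is assumed in [3].

## 4 An invariant measure

In this section and the next, all players follow the response rule and one of the above two schedulers is used. Let $\tau_i$ be the vector of tree weights of $Q_i$, and define
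$$
\pi(s,x):=e^{-V(x)}\prod_{i=1}^n\tau_i(s_i),\qquad
r_i(s,x):=\sum_{c\in S_i}Q_i(s_i,c)\bigl(p_i(c,s_{-i})-p_i(s)\bigr).
$$
We show that $\pi$ is an invariant density of the process $(s(t),x(t))$. It need not be integrable. First we compute the effect of a single revision.

**Lemma 1.** *Fix $x$, $i$ and $s_{-i}$. Let $P(a,b)$ be the probability that player $i$, when selected in $(a,s_{-i})$, ends up with $b$. Then*
$$
\sum_a\tau_i(a)P(a,b)=\tau_i(b)\bigl(1-r_i((b,s_{-i}),x)\bigr).
$$

**Proof.** Drop the index $i$. Let $P_\theta$ be the transition matrix given $\theta$, and let $W$ be the complement of $U$. We claim that
$$
(\tau P_\theta)(b)=\tau(b)\bigl(1+\mathbf 1_U(b)-Q(b,U)\bigr),\tag{2}
$$
where $Q(b,U):=\sum_{c\in U}Q(b,c)$. If $W=\emptyset$, both sides equal $\tau(b)$. So assume $W\ne\emptyset$.

Suppose $b\in W$. The player ends up with $b$ exactly when she starts with $b$ and $a_1\in W$. So $(\tau P_\theta)(b)=\tau(b)(1-Q(b,U))$, as required.

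Suppose $b\in U$. In block notation, $\tau Q=\tau$ gives $\tau_U=\tau_WQ_{WU}+\tau_UQ_{UU}$. All row sums of $Q_{UU}$ are less than 1, so
$$
\tau_U=\sum_{m\ge1}\tau_W\,Q_{WU}\,Q_{UU}^{\,m-1}.
$$
A player who starts in $W$ ends up with $b$ when, for some $m\ge1$, the states $a_1,\ldots,a_m$ lie in $U$, $a_m=b$ and $a_{m+1}\in W$. By the last equation these cases contribute $\tau(b)Q(b,W)$. A player who starts in $U$ does not move, which contributes $\tau(b)$. The sum is $\tau(b)(2-Q(b,U))$, which proves (2).

Finally, average (2) over $\theta$, using $\int_0^1\mathbf 1_U(c)\,d\theta=p_i(c,s_{-i})$. $\Box$

Let $K_x(s',s)$ be the probability that one selection turns $s'$ into $s$ when the accounts are $x$. The next lemma says that the revisions exactly compensate for the drift of the accounts. Gradients are taken with respect to $x$.

**Lemma 2.** *For all $s$ and $x$,*
$$
\Lambda\sum_{s'}\pi(s',x)K_x(s',s)=\Lambda\,\pi(s,x)+v(s)\cdot\nabla\pi(s,x).
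$$

**Proof.** The rates $\lambda_i$ depend only on $x$, and $\tau_i(s_i)$ is the only factor of $\pi(s,x)$ that depends on $s_i$. So by Lemma 1 the left-hand side equals
$$
\sum_i\lambda_i\,\pi(s,x)\bigl(1-r_i(s,x)\bigr)=\Lambda\,\pi(s,x)-\pi(s,x)\sum_i\lambda_i\,r_i(s,x).
$$
Now move $x$ in the direction $v(s)$. Only row $s_i$ of $Q_i$ changes, so $\tau_i(s_i)$ stays constant. The derivative of $\Phi_i$ is that of $\ln Z_i(s_i)$, which is $r_i(s,x)$. By the chain rule,
$$
v(s)\cdot\nabla\pi(s,x)=-\pi(s,x)\sum_i\lambda_i\,r_i(s,x).\qquad\Box
$$

Densities below are taken with respect to the product of the counting measure on $S$ and the Lebesgue measure on $\mathbb R^D$.

**Lemma 3.** *Suppose that the density $\rho$ of $(s(0),x(0))$ satisfies $\rho\le C\pi$ for a constant $C$. Then for every $T$ the pair $(s(T),x(T))$ has a density that is at most $C\pi$.*

**Proof.** Let $\rho^j_T$ be the density of $(s(T),x(T))$ restricted to the event that fewer than $j$ selections take place in $[0,T]$. So $\rho^0_T=0$.

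Fix $s$ and $x$, and write $x^t:=x-t\,v(s)$. Either there is no selection in $[0,T]$, or the last one takes place at some time $T-t$. Translations preserve the Lebesgue measure, so the densities exist and are given recursively by
$$
\rho^{j+1}_T(s,x)=e^{-\Lambda T}\rho(s,x^T)+\int_0^T\Lambda e^{-\Lambda t}\sum_{s'}\rho^j_{T-t}(s',x^t)\,K_{x^t}(s',s)\,dt.
$$
Assume that $\rho^j_u\le C\pi$ for all $u$. By Lemma 2 the integrand is at most
$$
Ce^{-\Lambda t}\bigl(\Lambda\pi(s,x^t)+v(s)\cdot\nabla\pi(s,x^t)\bigr)=-C\,\frac{d}{dt}\Bigl(e^{-\Lambda t}\pi(s,x^t)\Bigr).
$$
So the integral is at most $C\pi(s,x)-Ce^{-\Lambda T}\pi(s,x^T)$, and hence $\rho^{j+1}_T\le C\pi$. By induction this holds for all $j$. The number of selections in $[0,T]$ is almost surely finite, so the claim follows by monotone convergence. $\Box$

## 5 Bounds on reaching a correlated equilibrium

The density $\pi$ is exponentially small where the regret is large, while the region that the accounts can reach by time $T$ has volume polynomial in $T$. This yields our main result. Put
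$$
B(T):=2nk\ln(ek)+nk(k-1)\ln(2T+1).
$$

**Theorem 4.** *Suppose that all players follow the response rule. Then for every initial joint strategy and every $T>0$:*

*(i) under the uniform scheduler, $\ \mathbb E\exp\bigl(\sum_i\mathrm{Reg}_i(T)\bigr)\le e^{B(T)}$;*

*(ii) under the weighted scheduler, $\ \mathbb E\exp\bigl(\max_i\mathrm{Reg}_i(T)\bigr)\le e^{B(T)}$.*

*In particular, in each case the regret in question has expectation at most $B(T)$, and exceeds $B(T)+z$ with probability at most $e^{-z}$.*

**Proof.** The initial density is 1 on $\{s(0)\}\times[0,1]^D$ and 0 elsewhere. Let $x\in[0,1]^D$. Then $Z_i(a)\le ek$ and $Q_i(a,b)\ge1/(ek)$. The tree in which every other strategy points directly to $a$ shows that $\tau_i(a)\ge(ek)^{-(k-1)}$.

Further, $\Phi_i\le k\ln(ek)$. So $V\le nk\ln(ek)$ for the uniform scheduler, and $V\le\ln n+k\ln(ek)\le nk\ln(ek)$ for the weighted one. Hence Lemma 3 applies with $C:=(ek)^{n(2k-1)}$.

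At time $T$ the accounts lie in the cube $[-T,T+1]^D$. Since all tree weights are at most 1, we have $\pi\le e^{-V}$. Therefore
$$
\mathbb E\,e^{V(x(T))}\le\sum_{s\in S}\int_{[-T,T+1]^D}C\,dx\le Ck^n(2T+1)^D\le e^{B(T)}.
$$
By (1), $V(x(T))$ is at least $\sum_i\mathrm{Reg}_i(T)$ in case (i) and at least $\max_i\mathrm{Reg}_i(T)$ in case (ii). The last sentence of the theorem follows from the inequalities of Jensen and Markov. $\Box$

For $0<\varepsilon\le1$ put
$$
B_\varepsilon:=2nk\ln(ek)+nk^2\ln(8nk^2/\varepsilon)=O\bigl(nk^2\log(nk/\varepsilon)\bigr).
$$

**Theorem 5.** *Let $0<\varepsilon\le1$.*

*(i) Under the weighted scheduler and the response rule, for all $T\ge1$,*
$$
\Pr\bigl[\max_i\mathrm{reg}_i(\mu_T)\ge\varepsilon\bigr]\le\exp(B_\varepsilon-\varepsilon T/2).
$$

*(ii) Every joint strategy starts an improvement sequence of length $O(nk^2\varepsilon^{-1}\log(nk/\varepsilon))$ that supports an $\varepsilon$-correlated equilibrium.*

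**Proof.** (i) Apply the inequality $\ln z\le z/A+\ln A$ with $z=2T+1$ and $A=8nk^2/\varepsilon$. It gives $B(T)\le B_\varepsilon+\varepsilon T/2$. By Theorem 4(ii) and Markov's inequality, the probability that $\max_i\mathrm{Reg}_i(T)\ge\varepsilon T$ is at most $e^{B(T)-\varepsilon T}$.

(ii) Take $T:=2(B_\varepsilon+2)/\varepsilon$. By (i), $\mu_T$ is an $\varepsilon$-correlated equilibrium with probability at least $1-e^{-2}$. The expected number of selections in $[0,T]$ is $T$, so with probability at least $1/2$ there are at most $2T$ of them. Hence both events occur in some run. $\Box$

Randomization is needed if the scheduler and the players learn the payoffs only by querying them. Indeed, a deterministic algorithm needs $2^{\Omega(n)}$ payoff queries to find a $1/2$-correlated equilibrium of a two-strategy game [12].

Theorem 4 also extends the price of anarchy bounds of [18] to improvement paths. Let $\mathit{SW}:=\sum_ip_i$. Suppose that for some $s^*$ and $\alpha,\beta\ge0$ the smoothness condition $\sum_ip_i(s_i^*,s_{-i})\ge\alpha\,\mathit{SW}(s^*)-\beta\,\mathit{SW}(s)$ holds for all $s$. Integrating it along the play shows that under the uniform scheduler the expected average welfare over $[0,T]$ is at least
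$$
\frac{\alpha\,\mathit{SW}(s^*)-B(T)/T}{1+\beta}.
$$

## 6 Lower bounds

Both lower bounds use the following construction. Let $s^0,\ldots,s^L$ be distinct elements of $\{0,1\}^n$ such that consecutive ones differ in one coordinate, and let $g_1,\ldots,g_L\in(0,1]$. Put $p_i(s^l):=g_l$ if $i$ is the player who moves from $s^{l-1}$ to $s^l$, and let all other payoffs be 0. We call this a **path game**.

In a path game a switch changes the payoff of the mover by $g_l$ if it leads from $s^{l-1}$ to $s^l$, by $-g_l$ if it leads back, and by 0 otherwise. So the edges of the better response graph are exactly the $L$ steps of the path, and the game has the FIP.

**Theorem 6.** *Let $2^{-n}\le\varepsilon\le1/2$. There is an $n$-player two-strategy game with the FIP, and a joint strategy in it, from which every improvement sequence that supports an $\varepsilon$-correlated equilibrium has length $\Omega\bigl(n/(\varepsilon\log^2(1/\varepsilon))\bigr)$.*

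**Proof.** Let $d$ be the largest integer with $d2^d\le1/\varepsilon$. Then $1\le d\le\log_2(1/\varepsilon)\le n$. Put $L:=2^d-1$ and consider the $d$-player path game on a Hamiltonian path of $\{0,1\}^d$, with $g_l:=l/L$.

In each $s^l$ with $l<L$, the gains of the $d$ players from a switch add up to $(l+1)/L-l/L=1/L$. So under any distribution that avoids $s^L$, some player has regret at least $1/(dL)>\varepsilon$.

Now let $\lfloor n/d\rfloor$ disjoint groups of players play independent copies of this game, each starting in $s^0$. The remaining players get constant payoffs. An improvement sequence that supports an $\varepsilon$-correlated equilibrium must bring every copy to $s^L$, so its length is at least $\lfloor n/d\rfloor L$. By the maximality of $d$ we have $2^d>1/(2(d+1)\varepsilon)$, which gives the claim. $\Box$

With $d=n$ the same game shows that an exact correlated equilibrium may require $2^n-1$ improvements.

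Next we show that the logarithm in Theorem 4(i) cannot be removed. The players may now know the game and coordinate in any way. We only require that they move when selected, move to better responses, and cannot foresee future selections.

**Theorem 7.** *Let $n\ge16$ and $n^4\le T\le2^n$. There is an $n$-player two-strategy game with the FIP, and an initial joint strategy, such that under the uniform scheduler any such behaviour of the players leads with probability at least $5/6$ to*
$$
\sum_i\mathrm{Reg}_i(T)\ge\frac{n\log_2T}{128}.
$$

**Proof.** We construct a path game in which waiting is slightly costly everywhere before the end, and passing through is expensive at $\Omega(n\log T)$ places.

Put $H:=\lfloor(\log_2T)/4\rfloor$ and $m:=n-2H$. So $4\le H\le n/4$ and $m\ge n/2$. Divide the players into two *buffers* of $H$ players each, numbered 0 and 1, and $m$ *heavy* players, numbered $0,\ldots,m-1$.

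The path starts in $(0,\ldots,0)$ and consists of the phases $j=0,\ldots,m-1$. In phase $j$:

(a) the players of buffer $j\bmod2$ switch to 1, one by one;

(b) heavy player $j$ switches to 1;

(c) the players of that buffer switch back to 0, one by one.

The last phase stops after (b), in a joint strategy $s^L$. Between two moves of heavy players one buffer is emptied and then the other is filled, so no joint strategy is repeated.

Let $h(s)$ be the number of buffer players who play 1, plus $H$ times the number of heavy players who do. Put $w(s):=2^{h(s)}$ and $c_l:=\min\{w(s^{l-1}),w(s^l)\}$. We assign a number $f_l$ to each step of phase $j$:

* the $q$-th step of (a) gets $2^{jH+q-2}$, for $q=1,\ldots,H$;
* the $q$-th of the steps in (b) and (c) gets $2^{(j+1)H-2}\bigl(1+\frac q{H+2}\bigr)$, for $q=1,\ldots,H+1$.

In the first case $c_l=2^{jH+q-1}$, and in the second $c_l\ge2^{(j+1)H}$. So $g_l:=f_l/c_l$ lies in $(0,1]$. This defines the path game.

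We now weigh the possible switches. Put $y_i(0):=1$ for all $i$. Put $y_i(1):=1/2$ for the buffer players, $y_i(1):=0$ for the last heavy player, and $y_i(1):=2^{-H}$ for the other heavy players. Define
$$
R(s):=\sum_iy_i(s_i)\bigl(p_i(1-s_i,s_{-i})-p_i(s)\bigr).
$$
All weights lie in $[0,1]$, so
$$
\sum_i\mathrm{Reg}_i(T)\ge\int_0^TR(s(t))\,dt.\tag{3}
$$

Clearly $R(s^L)=0$. If step $l$ is made by player $i$ and $s\ne s^L$ is one of its endpoints, then $w(s)y_i(s_i)=c_l$. Hence, with $f_0:=0$,
$$
R(s^l)=\frac{f_{l+1}-f_l}{w(s^l)}\qquad\text{for }l<L.
$$
There are three cases.

* $R(s^0)=1/2$.
* After the $q$-th step of (a), where $1\le q\le H-1$, we have $R=1/4$. Call these joint strategies *marked*. There are $M:=m(H-1)$ of them.
* Every other $s^l$ with $l<L$ lies between the end of (a) and the end of (c) in some phase $j$. There $f_{l+1}-f_l=2^{(j+1)H-2}/(H+2)$ and $w(s^l)\le2^{(j+2)H}$. So $R(s^l)\ge\delta:=2^{-H-2}/(H+2)$.

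Suppose that the play has not reached $s^L$ by time $T$. By (3) the total regret is at least
$$
\delta T\ge\frac{T^{3/4}}{4(H+2)}\ge\frac{n^3}{n+8}\ge\frac{n^2}2\ge M.
$$

Otherwise the play has passed through all marked joint strategies. In each of them only one player has a better response. Let $E_j$ be the time from the arrival at the $j$-th marked joint strategy until that player is next selected. If the arrival never happens, let $E_j$ be a fresh exponential variable of mean 1. By the strong Markov property of the Poisson clocks, $E_1,\ldots,E_M$ are independent and exponential with mean 1.

Since $R\ge0$ along the path, (3) shows that in this case the total regret is at least $\frac14\sum_jE_j$. By Chebyshev's inequality and $M\ge24$, we have $\sum_jE_j\ge M/2$ with probability at least $1-4/M\ge5/6$.

So with probability at least $5/6$ the total regret is at least $M/8$. Finally, $\log_2T\ge16$ gives $H-1\ge(\log_2T)/8$, and hence $M/8\ge n\log_2T/128$. $\Box$

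Theorems 4(i) and 7 together show that, in the stated range, the optimal worst-case total swap regret of improving players with two strategies is $\Theta(n\log T)$.

## 7 Consequences for weakly acyclic games

Define the **gap** $\gamma$ of a game as the minimum of $\max_i\mathrm{reg}_i(\mu)$ over the distributions $\mu$ that give probability 0 to every pure Nash equilibrium. If there are no such distributions, put $\gamma:=1$. The gap is the value of a linear program. It is positive iff the support of every correlated equilibrium contains a pure Nash equilibrium.

**Theorem 8.** *A game with gap $\gamma>0$ is weakly acyclic. From any joint strategy, the weighted scheduler and the response rule reach a Nash equilibrium after $O(nk^2\gamma^{-1}\log(nk/\gamma))$ selections in expectation.*

**Proof.** If no Nash equilibrium is reached by time $T\ge1$, then $\max_i\mathrm{reg}_i(\mu_T)\ge\gamma$. By Theorem 5(i) this has probability at most $\exp(B_\gamma-\gamma T/2)$. Integrating over $T$ shows that the expected hitting time is at most $2(B_\gamma+1)/\gamma$. Selections occur at rate 1, so by optional stopping the same bound holds for their expected number. $\Box$

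Let *Gap* be the class of games that have the same better response graph as some game with a positive gap. By Theorem 8, $\textit{Gap}\Rightarrow\textit{WA}$. We now locate this class in the classification of [3].

**Theorem 9** ($\textit{Sched}\Rightarrow\textit{Gap}$). *Every finite game that respects a scheduler belongs to Gap.*

**Proof.** It is shown in [3] that such a game respects a scheduler $f$ whose choice depends only on the current joint strategy. No joint strategy can be repeated on a path that respects $f$. Let $d(s)$ be the maximum length of such a path from $s$.

For a player $i$ and $s_{-i}$, let $e(i,s_{-i})$ be the maximum of $d(b,s_{-i})$ over the best responses $b$ to $s_{-i}$. Define
$$
q_i(s):=\eta\,p_i(s)+\begin{cases}\frac12(nk)^{-e(i,s_{-i})}&\text{if }s_i\text{ is a best response to }s_{-i},\\0&\text{otherwise.}\end{cases}
$$
For $0<\eta\le1/2$ these payoffs lie in $[0,1]$ and give the original better response graph.

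Let $s$ not be a Nash equilibrium, and consider
$$
F(s):=\sum_i\sum_{b\in S_i}\bigl(q_i(b,s_{-i})-q_i(s)\bigr).
$$
First take $\eta=0$.

* A player who selected a best response has $e(i,s_{-i})\ge d(s)$, so she contributes at least $-\frac k2(nk)^{-d(s)}$. There are at most $n-1$ such players.
* The player $i=f(s)$ has $e(i,s_{-i})\le d(s)-1$, so she contributes at least $\frac{nk}2(nk)^{-d(s)}$.
* All other contributions are nonnegative.

Hence $F(s)>0$. As $S$ is finite, this remains true for all such $s$ when $\eta>0$ is small enough. The expectation of $F$ under a correlated equilibrium is at most 0, so the new game has a positive gap. $\Box$

Neither implication can be reversed.

**Example 2** ($\textit{Gap}\not\Rightarrow\textit{Sched}$). The game of Example 1 has gap at least $1/4$. It respects no scheduler, since best responses cycle forever in $\{A,B\}^2$. $\Box$

**Example 3** ($\textit{WA}\not\Rightarrow\textit{Gap}$). Consider the following game, with all payoffs divided by 2.

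| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $A$ | $2,\ 1$ | $1,\ 2$ | $0,\ 0$ |
| $B$ | $0,\ 2$ | $2,\ 1$ | $0,\ 0$ |
| $C$ | $1,\ 0$ | $0,\ 0$ | $1,\ 1$ |

The four joint strategies in $\{A,B\}^2$ form an improvement cycle, which can be left by the step $(B,A)\to(C,A)$. From the other joint strategies the Nash equilibrium $(C,C)$ is at most one step away. So the game is weakly acyclic.

Now take any payoffs with the same better response graph, and a mixed Nash equilibrium of their restriction to $\{A,B\}^2$. Each player prefers $A$ to $C$ as long as her opponent plays $A$ or $B$. So this is a mixed Nash equilibrium, and hence a correlated equilibrium, of the whole game. Its support contains no pure Nash equilibrium, so the gap is 0. $\Box$

For two-strategy games the three classes coincide. Indeed, better responses are then unique, so a weakly acyclic game respects the scheduler that always selects the first mover of a shortest path to an equilibrium. Thus a two-strategy game is weakly acyclic iff, for some payoffs with the same better response graph, every correlated equilibrium gives positive probability to a pure Nash equilibrium.
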